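# Optimal Loading of the Counter Sketch for the Flow Size Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Veitch and Tune showed that the Cramér–Rao bound of a counter array sketch, for the proportion of flows of a given size, has a global minimum at a finite load when the maximum flow size $W$ is at least 4. They conjectured that it is the first local minimum, the point at which their Optimized Flow Sampling Sketch is calibrated. In their Poisson model, with $W\ge4$ and all flow sizes having positive probability, we sharpen the theorem and settle the conjecture. From an exact variational formula we obtain an explicit load beyond which the bound strictly increases, and the exact constant in its growth. We then show that the conjecture is false for every $W\ge4$. For fixed $W$, the worst ratio of the first local minimum to the global one, over all target sizes and all distributions with entries at least $\delta$, is of exact order $1/\delta$ as $\delta\to0$. Finally we prove the conjecture when $W$ is large and the ratio of the largest to the smallest probability is at most a small fixed power of $W$. In that regime we determine the optimal load asymptotically.

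**Index Terms**—Chaos expansion, compound Poisson distribution, Cramér–Rao lower bounds, flow sampling, sketching.

## I. INTRODUCTION

Network operators rely on the flow size distribution $\theta=(\theta_1,\dots,\theta_W)$, where $\theta_k$ is the proportion of flows with $k$ packets, to model traffic and to detect anomalies. On fast links it cannot be recorded exactly. The counter sketch Sk of Kumar et alia [2] avoids per-flow state by hashing flows into an array of counters, at the price of collisions. Its accuracy is governed by the load $\alpha$, the mean number of flows per counter. A light load wastes memory, and a heavy one makes the counters ambiguous.

Veitch and Tune [1] studied this tradeoff through $I_k(\alpha)$, the per-counter Cramér–Rao lower bound (CRLB) for $\theta_k$. Their main theorem [1, Theorem 7] states that $I_k$ has a global minimum at a finite load $\alpha_k^{**}$ when $W>3$. It rests on a growth rate of $\alpha^{W-3}$, obtained from a Gaussian approximation of the counter density, and does not locate the minimum. Their Optimized Flow Sampling Sketch (OFSS) uses flow sampling (FS) to reduce the load to the *first local* minimizer $\alpha_k^*$. They conjectured that $\alpha_k^*=\alpha_k^{**}$ whenever $W>3$ [1, Section V-A]. The optimality of the OFSS sampling rate depends on this conjecture.

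In statistics, recovering $\theta$ from such counters is called decompounding. Buchmann and Grübel [3] introduced an inversion estimator, and Trabs [4] and Coca [5] obtained nonparametric information bounds and efficient estimators at a fixed intensity. Duval and Hoffmann [6] followed the Fisher information across all scales in a one-parameter model, and Duval [7] studied the loss of identifiability at large scales. To our knowledge the conjecture has remained open.

Our starting point is an exact formula for $I_k(\alpha)$ as a minimum of power series over a set that does not depend on $\alpha$. It combines two known ideas: the description of the CRLB as the least variance of a locally unbiased estimator, and the Poisson chaos expansion in the form given by Last and Penrose [8]. The use of low-order chaos terms to bound variances from below is also known, see for example [9].

Our first contribution is a quantitative form of the theorem of [1]. For $W\ge4$ we prove that $I_k$ is strictly increasing beyond an explicit load, confine its global minimizers to an explicit interval, and find the constant multiplying $\alpha^{W-3}$.

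Our second and main contribution is to disprove the conjecture for every $W\ge4$ and to determine how badly it can fail. For fixed $W$, stopping at the first minimum costs a factor $O(1/\min_j\theta_j)$ in variance, and this order is attained. The global minimizer need not even be unique.

Our third contribution is a proof of the conjecture when $\max_j\theta_j/\min_j\theta_j\le R$ and $W\ge R^\gamma$, where $R\ge2$ and $\gamma$ is an absolute constant. This covers the truncated geometric family of [1] with a fixed decay ratio and large $W$. It also yields a closed form that accounts for numerical observations made there.

Section II sets up the model. Section III derives the exact formula and the overload results. Section IV compares the first and global minima, Section V treats large $W$, and Section VI concludes. Two technical arguments are given in the Appendix.

## II. SK AND FISHER INFORMATION

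We write $[W]=\{1,\dots,W\}$, $*$ for convolution, and $1_k$ for the sequence equal to 1 at $k$ and 0 elsewhere. The symbol $\kappa$ denotes an absolute constant and $B_W$ a constant depending only on $W$. Both may change from line to line. We put $\partial=\alpha\,d/d\alpha$.

### A. Modeling Framework

We use the Poisson model of [1]. Throughout, $W\ge4$, $\sum_j\theta_j=1$ and $\theta_{\min}=\min_j\theta_j>0$. At a known load $\alpha>0$, a counter receives $X_j$ flows of size $j$, where the $X_j$ are independent Poisson variables with means $\alpha\theta_j$. The number of flows $N=\sum_jX_j$ is hidden, and only $C=\sum_jjX_j$ is observed. Its density is $c_x=\Pr(C=x)$, positive for $x\ge0$ and zero for $x<0$.

Let $b_x=e^\alpha c_x$ and $\tilde b_x$ be the coefficients of $s^x$ in $\exp(\alpha\sum_j\theta_js^j)$ and $\exp(-\alpha\sum_j\theta_js^j)$ respectively. Then
$$b*\tilde b=1_0,\qquad |\tilde b_x|\le b_x,\qquad \sum_xb_x=e^\alpha. \tag{1}$$

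We fix a target size $k\in[W]$ and put $v=\theta_k(1-\theta_k)$. The variables $K_1,K_2,\dots$ are i.i.d. with law $\theta$.

### B. Fisher Information and the CRLB

For $h\in\mathbb R^W$ define
$$Z_h=\sum_j\frac{h_j}{\theta_j}X_j,\qquad s_h(x)=\mathbb E[Z_h\mid C=x]=\frac{\alpha\,(h*c)_x}{c_x}.$$
The directions that respect the constraint on $\theta$ form the space $H=\{h:\sum_jh_j=0\}$. For $h\in H$, the score is $s_h$ and the per-counter Fisher information is $J(h)=\mathbb E\,s_h(C)^2$. This form is positive definite by (1). The constrained CRLB [10] for $\theta_k$, which is the function studied in [1, Theorem 7], is
$$I_k(\alpha)=\max_{h\in H\setminus\{0\}}\frac{h_k^2}{J(h)}. \tag{2}$$

We will need to control how quickly $I_k$ varies with the load. Put $\psi(x)=\mathbb E[(1+N)^6\mid C=x]$, and let $|h|$ be the vector of absolute values of $h$.

**Lemma 1:** The functions $J(h)$ and $I_k$ are continuous in $(\alpha,\theta)$ and three times continuously differentiable in $\alpha$. For $h\in H$ and $r=1,2,3$,
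$$|\partial^rJ(h)|\le\kappa(1+\alpha)^3\min\Big\{\mathbb E\big[\psi(C)^{1/2}Z_h^2\big],\ \mathbb E\big[(1+C)^3s_{|h|}(C)^2\big]\Big\}.$$
If, at a given load, $|\partial^rJ(h)|\le MJ(h)$ for all such $h$ and $r$, with $M\ge1$, then $|\partial^r\log I_k|\le\kappa M^3$ for $r=1,2,3$ at that load.

The proof is in Appendix A.

### C. The Chaos Expansion

For $f:\mathbb N_0^W\to\mathbb R$ let $D_jf(y)=f(y+1_j)-f(y)$. We use the following result [8, Theorems 1.1 and 1.3]. If $\mathbb Ef(X)^2<\infty$, then the symmetric kernels $f_n(j_1,\dots,j_n)=\mathbb E\,D_{j_1}\cdots D_{j_n}f(X)$, $n\ge0$, are well defined, and
$$\operatorname{Var}f(X)=\sum_{n\ge1}\frac{\alpha^n}{n!}\,\mathbb E f_n(K_1,\dots,K_n)^2. \tag{3}$$
Conversely, every sequence of symmetric kernels for which this sum is finite arises from such an $f$.

## III. THE $\alpha$ DEPENDENCE OF THE CRLB

### A. An Exact Formula

For a sequence $u:\mathbb N_0\to\mathbb R$ let $\Delta_ju(x)=u(x+j)-u(x)$, and define
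$$q_n(u)=\mathbb E\big[(\Delta_{K_1}\cdots\Delta_{K_n}u(0))^2\big],\qquad F_\alpha(u)=\sum_{n\ge1}\frac{\alpha^{n-2}}{n!}\,q_n(u).$$
Call $u$ *admissible* if $u=1_k$ on $[W]$. The values $u(0)$ and $u(x)$, $x>W$, are free. For admissible $u$,
$$q_1(u)=v+(\theta_k-u(0))^2. \tag{4}$$

**Theorem 2:** For every $\alpha>0$,
$$I_k(\alpha)=\min_{u\text{ admissible}}F_\alpha(u).$$

*Proof:* Suppose $\mathbb Eg(C)^2<\infty$, and put $u(x)=\mathbb Eg(C+x)$. The kernels of $g(C)$ are $\Delta_{j_1}\cdots\Delta_{j_n}u(0)$. From (3) and the definition of $s_h$,
$$\operatorname{Var}g(C)=\alpha^2F_\alpha(u),\qquad \mathbb E[g(C)s_h(C)]=\alpha\sum_jh_ju(j). \tag{5}$$

Choose $h^*\in H$ such that $\mathbb E[s_{h^*}(C)s_h(C)]=h_k$ for all $h\in H$. Then $I_k=J(h^*)$. For $g=\alpha s_{h^*}$, (5) shows that $u-1_k$ is constant on $[W]$. Subtracting this constant from $g$ gives an admissible $u$ with $F_\alpha(u)=I_k(\alpha)$.

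Conversely, let $u$ be admissible with $F_\alpha(u)<\infty$. Appendix B shows that $u$ arises from some $g$ as above. By (5) and the Cauchy–Schwarz inequality, $h_k^2\le F_\alpha(u)J(h)$ for all $h\in H$. Hence $I_k(\alpha)\le F_\alpha(u)$. ∎

Neither the admissible set nor the $q_n$ depend on the load. In particular $\alpha I_k(\alpha)$ is non-decreasing, in agreement with [1, Theorem 3]. Any admissible sequence gives an upper bound on $I_k$, and minimizing a few terms of the series gives a lower bound.

### B. Information Destruction

The term $n=1$ of $F_\alpha$ falls with the load and the term $n=2$ is constant, so the first increasing term comes from triples of flows. To measure it, let
$$G=\{K_1+K_2+K_3\le W\},\qquad Y=\Delta_{K_1}\Delta_{K_2}\Delta_{K_3}1_k(0),$$
and put $\sigma^2=\Pr(G)\operatorname{Var}(Y\mid G)$.

**Theorem 3:** For every $W\ge4$, $\theta$ and $k$, we have $\sigma^2\ge\theta_{\min}^3/2$, and the following hold.

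(i) For all $\alpha>0$, $\ I_k(\alpha)\ge v/\alpha+\sigma^2\alpha/6$.

(ii) $I_k'(\alpha)>0$ for all $\alpha>\alpha_+$, where
$$\alpha_+=\sigma^{-1}\sqrt{6\big(v+\mathbb E[(Y-\theta_k)^2\mid G]\big)}.$$

(iii) With $\theta$ fixed and $\mu_2=\sum_jj^2\theta_j$, as $\alpha\to\infty$,
$$I_k(\alpha)=\binom{W-1}{k-1}^2\frac{\mu_2^{W-1}}{(W-1)!}\,\alpha^{W-3}\big(1+O(1/\alpha)\big).$$

*Proof:* Let $j=\min(k,W-3)$. The triples $(1,1,j)$ and $(1,1,j+1)$ lie in $G$. Their values of $Y$ differ by $\Delta_1^31_k(j)$, which is a nonzero integer because $j\le k\le j+3$. Hence $\sigma^2\ge\theta_{\min}^3/2$.

Let $u$ be admissible, and write $z=u(0)$, $\pi=\Pr(G)$ and $\bar y=\mathbb E[Y\mid G]$. On $G$ the third difference of $u$ at 0 equals $Y-z$, so
$$q_3(u)\ge\sigma^2+\pi(z-\bar y)^2. \tag{6}$$
Together with (4), this proves (i).

By (4), (6) and Cauchy–Schwarz,
$$q_1(u)\le\Big(\frac{v+(\theta_k-\bar y)^2}{\sigma^2}+\frac1\pi\Big)q_3(u)=\frac{\alpha_+^2}{6}\,q_3(u).$$
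Take $u$ optimal at load $\alpha$. For $\beta<\alpha$,
$$I_k(\alpha)-I_k(\beta)\ge F_\alpha(u)-F_\beta(u)\ge(\alpha-\beta)\Big(\frac{q_3(u)}6-\frac{q_1(u)}{\alpha\beta}\Big).$$
Dividing by $\alpha-\beta$ and letting $\beta\uparrow\alpha$ proves (ii).

For (iii), let $\Gamma$ be the stated coefficient of $\alpha^{W-3}$. Let $p$ be the polynomial of degree $W-1$ that equals $1_k$ on $[W]$. Then
$$\Delta_{j_1}\cdots\Delta_{j_{W-1}}p=\pm\binom{W-1}{k-1}j_1\cdots j_{W-1},$$
and all higher differences vanish. Therefore $I_k\le F_\alpha(p)=\Gamma\alpha^{W-3}+O(\alpha^{W-4})$.

Any admissible sequence has the form $u=p+w$ with $w=0$ on $[W]$, and $q_W(u)=q_W(w)$. Both $q_{W-1}(w)$ and $q_W(w)$ depend only on $w(0),\dots,w(W^2)$.

We claim that $q_W$ is positive definite on this finite-dimensional space. For $j\in[W]$, the operator $\Delta_j-\Delta_{j-1}$ is $\Delta_1$ composed with a shift by $j-1$. So $q_W(w)=0$ implies $\Delta_1^Ww(x)=0$ for $0\le x\le W(W-1)$. On $\{0,\dots,W^2\}$, $w$ is then a polynomial of degree below $W$ with $W$ zeros, and it vanishes.

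Consequently, with $\xi=q_W(w)^{1/2}$ and a constant $B$ independent of $u$ and $\alpha$, the terms $n=W-1$ and $n=W$ give
$$\alpha^{3-W}F_\alpha(u)\ge\Gamma-B\xi+\alpha\xi^2/W!\ge\Gamma-O(1/\alpha).\qquad∎$$

Part (i) already implies the existence theorem of [1]. Part (ii) adds that beyond $\alpha_+$ every increase in load is harmful. This gives a calibration procedure with a guarantee.

**Corollary 4:** Every global minimizer of $I_k$ lies in $[\alpha_0,\alpha_+]$, where $\alpha_0=v/I_k(1)$. For $\tau>0$, the least value of $I_k$ over the points $(1+\tau)^i\alpha_0$, $i\ge0$, of this interval is at most $(1+\tau)\min I_k$.

*Proof:* A global minimizer satisfies $v/\alpha^{**}\le I_k(\alpha^{**})\le I_k(1)$, and $\alpha^{**}\le\alpha_+$ by (ii). Let $\beta$ be the largest grid point not exceeding $\alpha^{**}$. Then $\beta I_k(\beta)\le\alpha^{**}I_k(\alpha^{**})$ and $\alpha^{**}/\beta\le1+\tau$. ∎

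## IV. COMPARING THE FIRST AND GLOBAL MINIMA

### A. Definition

Let $\alpha_k^*$ be the infimum of the local minimizers of $I_k$. The proof of Theorem 7 below shows that it is positive. Define the *calibration loss*
$$L_k(\theta)=\frac{I_k(\alpha_k^*)}{\min_\alpha I_k(\alpha)}.$$
When the incoming load is high, this is the factor by which the CRLB of OFSS exceeds that of the same sketch with the best sampling rate. The conjecture of [1] asserts that $L_k(\theta)=1$.

### B. A Counterexample

Let $m=\lfloor W/2\rfloor$. Since $W<3m$, the only multiples of $m$ in $[W]$ are $m$ and $2m$. For $0<\varepsilon\le0.01$ and $0<\eta\le\varepsilon/10$, put
$$\theta_m=\varepsilon,\qquad\theta_{2m}=1-\varepsilon-\eta,\qquad\theta_j=\frac{\eta}{W-2}\ \text{ for all other }j. \tag{7}$$

There are two ways to read $\theta_m$ from the counters. The parity of $C/m$ is informative at loads of order $1/\varepsilon$ and then fades. The mean of $C/m$ is less precise at those loads, but keeps improving up to loads of order $1/\eta$. We show that a peak separates the two regimes.

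**Theorem 5:** Let $W\ge4$, and let $\theta$ be given by (7) with $\varepsilon=0.01$ and $0<\eta\le10^{-3}$. Then
$$I_m(30)<0.0008,\qquad I_m(1200)\ge0.0016,\qquad I_m\big(1/(4\eta)\big)\le45\eta,$$
and $L_m(\theta)\ge4\cdot10^{-6}/\eta$. In particular the conjecture fails whenever $\eta<4\cdot10^{-6}$.

*Proof:* We keep $\varepsilon$ general until the last step. Note that $\theta_{2m}\ge0.98$.

*Parity.* Let $u(x)=1$ if $x\equiv m\pmod{2m}$, and $u(x)=0$ otherwise. This sequence is admissible, and $\Delta_{2m}u=0$. Its $n$-th differences have absolute value at most $2^{n-1}$, so $q_n(u)\le4^{n-1}(\varepsilon+\eta)^n$. Thus $I_m(\alpha)\le(e^{4(\varepsilon+\eta)\alpha}-1)/(4\alpha^2)$, and
$$I_m(0.3/\varepsilon)\le\frac{e^{1.32}-1}{0.36}\,\varepsilon^2<8\varepsilon^2. \tag{8}$$

*Mean.* Let $\chi$ be the indicator of the multiples of $m$, and let $u(x)=(2-x/m)\chi(x)$. This is also admissible, with $\Delta_mu=-\chi$ and $\Delta_{2m}u=-2\chi$. Consider an $n$-th difference of $u$ at 0.

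- If at least two steps lie in $\{m,2m\}$, it vanishes.
- If exactly one does, its absolute value is at most $2^n$.
- If none does, its absolute value is at most $3n2^n$, because $|u(x)|\le3n$ for $x\le nW$.

Hence $q_n(u)\le4^n(n\eta^{n-1}+9n^2\eta^n)$. Summing the series gives
$$I_m\big(1/(4\eta)\big)\le16e\,\eta(1+18\eta)\le45\eta. \tag{9}$$

*The peak.* For any admissible $u$ put
$$y_1=\Delta_{2m}u(0),\quad y_2=\Delta_m^2u(0),\quad y_3=\Delta_m\Delta_{2m}u(0),\quad y_4=\Delta_m^3u(0).$$
With $z=u(0)$ and $t=u(3m)$, these equal $-z$, $z-2$, $t-1+z$ and $t+3-z$. Therefore
$$y_1+y_2=-2,\qquad y_4-y_3-2y_1=4.$$
Keeping only these four differences in the series,
$$F_\alpha(u)\ge\frac{\theta_{2m}}\alpha y_1^2+\frac{\varepsilon^2}2y_2^2+\varepsilon\theta_{2m}y_3^2+\frac{\alpha\varepsilon^3}6y_4^2.$$
Applying Cauchy–Schwarz to each of the two relations gives, for all $a>0$,
$$I_m(a/\varepsilon)\ge\frac{4\varepsilon^2}{2+a\varepsilon/0.98}, \tag{10}$$
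$$I_m(a/\varepsilon)\ge\frac{16\varepsilon^2}{6/a+(4a+1)\varepsilon/0.98}. \tag{11}$$

Now set $\varepsilon=0.01$. The three stated bounds are (8), (11) with $a=12$, and (9). Since $I_m\to\infty$ at 0 and $I_m(30)<I_m(1200)$, there is a local minimizer below 1200. By (10) with $a\le12$, $I_m(\alpha_m^*)\ge1.8\cdot10^{-4}$. Dividing by $45\eta$ completes the proof. ∎

For example, take $W=4$ and $\theta=(10^{-8},\,0.01,\,10^{-8},\,0.99-2\cdot10^{-8})$. The first local minimum of $I_2$ is then at least 200 times the global minimum. The two minima can also be made equal.

**Corollary 6:** For every $W\ge4$ there is a $\theta$ for which $I_m$ has at least two global minimizers.

*Proof:* In (7) take $\varepsilon=0.98/(4a+1)$, where $a=10^5W^3$. Let $M_-(\eta)$ and $M_+(\eta)$ be the minima of $I_m$ over $(0,a/\varepsilon]$ and $[a/\varepsilon,\infty)$. They are continuous in $\eta$, by Lemma 1 and Theorem 3(i). By (8) and (11), $M_-<8\varepsilon^2<I_m(a/\varepsilon)$ for every $\eta\le\varepsilon/10$.

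At $\eta=\varepsilon/10$, Theorem 3(i) gives $M_+\ge a\varepsilon^2/(12000W^3)>8\varepsilon^2$. As $\eta\to0$, $M_+\to0$ by (9), while $M_-$ stays bounded away from zero by (10). So $M_-=M_+$ for some $\eta$, and neither is attained at $a/\varepsilon$. ∎

### C. The Worst Case

We now show that, for fixed $W$, the loss in Theorem 5 is the largest possible up to a constant.

**Theorem 7:** For every $W\ge4$, $\theta$ and $k$, we have $L_k(\theta)\le B_W/\theta_{\min}$. Consequently, for $0<\delta\le10^{-3}/(W-2)$,
$$\frac{4\cdot10^{-6}}{(W-2)\,\delta}\le\sup_{\theta:\ \theta_{\min}\ge\delta}\ \max_kL_k(\theta)\le\frac{B_W}\delta.$$

*Proof:* The lower bound is Theorem 5 with $\eta=(W-2)\delta$. For the upper bound, let $S$ consist of the sizes $j\le k/2$, together with $k$ if $2k\le W$. Put
$$\rho=v+\sum_{j\in S}\theta_j.$$
We show that $\min I_k\ge\theta_{\min}\rho/(16W)$ and that $I_k(\alpha_k^*)\le B_W\rho$.

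*Step 1: a lower bound at all loads.* Let $u$ be admissible, $z=u(0)$, and $d_{i,j}=u(i+j)-u(i)-u(j)+z$. Then $q_2(u)=\sum_{i,j}\theta_i\theta_jd_{i,j}^2$, so
$$|d_{j,i}-d_{j',i'}|\ge1\quad\Longrightarrow\quad q_2(u)\ge\tfrac14\theta_{\min}\min(\theta_j,\theta_{j'}). \tag{12}$$

Every $j\in S$ satisfies $j\le W/2\le W-2$. If $j\le k/2$, choose $i\in\{1,2\}$ with $i\ne k-j$. Then $d_{j,k-j}=1+z$ and $d_{j,i}\le z$. If $j=k\in S$, choose $i\in\{1,2\}$ with $i\ne k$. Then $d_{k,k}=z-2$ and $d_{k,i}=z-1$. Thus $q_2(u)\ge\theta_{\min}\theta_j/4$ for each $j\in S$.

Next choose $l\ne k$ with $\theta_l\ge(1-\theta_k)/W$, so that $\min(\theta_k,\theta_l)\ge v/W$. Suppose $|k-l|\le W-2$. At least two pairs $(i,i')\in[W]^2$ satisfy $k+i=l+i'$, and one of them has $i'\ne k$. For that pair, $d_{l,i'}-d_{k,i}=1+u(i)\ge1$, so (12) gives $q_2(u)\ge\theta_{\min}v/(4W)$. In the remaining case $\{k,l\}=\{1,W\}$, the same bound holds because $1\in S$.

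Adding these bounds gives $\theta_{\min}\rho\le8Wq_2(u)\le16WF_\alpha(u)$, as required.

*Step 2: an upper bound at light loads.* We claim that
$$I_k(\alpha)\le v/\alpha+\kappa\rho,\qquad\alpha\le2. \tag{13}$$
Take $u=1_k+\theta_k1_0$, for which $q_1=v$. An $n$-th difference at 0 equals $\pm\theta_k$ unless some step equals $k$ or is at most $k/2$. Hence
$$q_n(u)\le\theta_k^2+n4^n\Big(\theta_k+\sum_{j\le k/2}\theta_j\Big).$$
This proves (13) if $\theta_k\le1/2$ or $2k\le W$.

Otherwise let $u$ equal 1 on the positive multiples of $k$, $\theta_k$ at 0, and 0 elsewhere. This is admissible since $2k>W$, and again $q_1=v$. An $n$-th difference at 0 equals $\pm(1-\theta_k)$ if every step is $k$. So $q_n\le(1+n4^n)(1-\theta_k)\le2(1+n4^n)v$, which gives (13).

*Step 3: bounded curvature at light loads.* Let $\alpha\le2$. Since $b_x$ is a polynomial in $\alpha$ of degree at most $x$ with nonnegative coefficients,
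$$b_ib_{x-i}\le(b*b)_x=b_x(2\alpha)\le2^xb_x.$$
Together with Cauchy–Schwarz, this gives
$$\mathbb E\big[(1+C)^3s_{|h|}(C)^2\big]\le\alpha^2W\sum_i\frac{h_i^2}{b_i}\sum_x(1+x)^32^xb_{x-i}\le B_W\alpha^2\sum_i\frac{h_i^2}{b_i}.$$
Here the inner sum is bounded using $(1+x)^32^x\le16^x$ and the generating function of $b$.

In the other direction, $h_i=\sum_{j=1}^i(h*b)_j\tilde b_{i-j}$ by (1). Therefore, for $h\in H$,
$$\frac{h_i^2}{b_i}\le W\sum_{j=1}^i(h*b)_j^2\,\frac{b_{i-j}^2}{b_i}\le W2^We^2\sum_{j=1}^i\frac{(h*b)_j^2}{b_j}\le B_W\frac{J(h)}{\alpha^2}.$$
Lemma 1 now gives $|\partial^2\log I_k|\le B$ on $(0,2]$, for some $B\ge1$ depending only on $W$.

*Step 4: the first minimum.* Let $\alpha\le1$ be a local minimizer, and put $s=1/(2B)$. Taylor's theorem in $\log\alpha$, (13), and $v/\alpha\le I_k(\alpha)$ give
$$e^{-s/2}I_k(\alpha)\le I_k(\alpha e^s)\le e^{-s}I_k(\alpha)+\kappa\rho.$$
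Thus $v/\alpha\le I_k(\alpha)\le B_W\rho$. This shows that $\alpha_k^*>0$. By continuity it also shows that $I_k(\alpha_k^*)\le B_W\rho$ if $\alpha_k^*<1$.

Finally, $I_k$ diverges at 0 and has no local minimizer below $\alpha_k^*$, so it is non-increasing on $(0,\alpha_k^*]$. If $\alpha_k^*\ge1$, then $I_k(\alpha_k^*)\le I_k(1)\le\kappa\rho$ by (13). ∎

## V. THE OPTIMAL LOAD FOR LARGE $W$

### A. Uniqueness and Location

The distribution (7) is concentrated near a lattice. When $\theta$ is spread out, we show that the CRLB is instead close to
$$\Phi_k(\alpha)=\frac{e^{2\alpha}c_k}{\alpha^2}=\frac{e^\alpha}\alpha\sum_{n=1}^k\frac{\alpha^{n-1}}{n!}\theta_k^{*n}.$$
Direct differentiation gives
$$\partial\log\Phi_k=\alpha-2+\mathbb E[N\mid C=k],\qquad\partial^2\log\Phi_k=\alpha+\operatorname{Var}(N\mid C=k). \tag{14}$$
So $\Phi_k$ has a unique minimizer $a_k\in(0,1]$, the solution of
$$\alpha+\mathbb E[N\mid C=k]=2. \tag{15}$$

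**Theorem 8:** There is an absolute constant $\gamma$ with the following property. Suppose $R\ge2$, $\max_j\theta_j\le R\,\theta_{\min}$ and $W\ge R^\gamma$. Then, for every $k\in[W]$:

(i) $\alpha_k^*$ is the unique global minimizer of $I_k$;

(ii) $|\log(\alpha_k^*/a_k)|\le R^\gamma W^{-2/3}$;

(iii) $|\log(I_k(\alpha)/\Phi_k(\alpha))|\le R^\gamma/W$ for $0<\alpha\le21\log R$.

*Proof:* Put $T=21\log R$. We write $P$ for a power of $R$ with an absolute exponent, which may change from line to line. We choose $\gamma$ last, so that each quantity $PW^{-1/3}$ below is as small as required.

In Steps 1–4 we assume $\alpha\le T$. Then $e^\alpha\le P$, and $\mathbb E[N^i;N\ge r]\le P\alpha^r$ for fixed $i$ and $r$. Since $1/(RW)\le\theta_j\le R/W$,
$$c_x\le\frac{\alpha R}W\quad(x\ge1),\qquad c_j\ge\frac{\alpha e^{-\alpha}}{RW}\quad(j\in[W]). \tag{16}$$

*Step 1: the effect of adding one flow.* For $W<y\le2W$, at least $\binom W2$ triples in $[W]^3$ sum to $y$. Hence $\theta_y+\theta_y^{*3}\ge1/(4R^3W)$ for $1\le y\le2W$. It follows that $\theta_{y-j}\le4R^4(\theta_y+\theta_y^{*3})$ for all $y$ and all $j\in[W]$. Convolve with $\theta^{*(n-1)}$ and sum over $n\ge1$ with weights $e^{-\alpha}\alpha^n/n!$. This gives
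$$c_{x-j}\le P\,\mathbb E[\Lambda;C=x]\quad(x>j),\qquad\Lambda=1+\alpha^{-2}N^2\,\mathbf 1\{N\ge3\}. \tag{17}$$
The moment bounds above give $\alpha^2\mathbb E\Lambda^2\le P\alpha$ and $\mathbb E\Lambda^{3/2}\le P$.

*Step 2: proof of (iii).* Take $g(x)=e^\alpha\tilde b_{k-x}$ for $x\le k$, and $g(x)=0$ otherwise. This is the convolution inverse familiar from decompounding [3], [4]. By (1), $\mathbb Eg(C+y)=1_k(y)$. So (5) and (16) give
$$I_k\le\frac{\mathbb Eg(C)^2}{\alpha^2}\le\frac{e^{2\alpha}}{\alpha^2}\Big(c_k+\max_{i\ge1}b_i^2\Big)\le\Phi_k\,(1+P/W).$$

For the lower bound take $h=1_k-\theta$. Then $s_h(x)=\alpha c_{x-k}/c_x-\mathbb E[N\mid C=x]$ is a difference of nonnegative terms. Using (17) and Jensen's inequality,
$$J(h)\le\frac{\alpha^2c_0^2}{c_k}+\alpha^2\sum_{x>k}\frac{c_{x-k}^2}{c_x}+\mathbb EN^2\le\frac1{\Phi_k}+P\alpha.$$
Since $\alpha\Phi_k\le P/W$ and $h_k\ge1-R/W$, (2) gives $I_k\ge\Phi_k(1-P/W)$.

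*Step 3: derivatives.* For $j\in[W]$, (16) gives
$$\psi(j)\le\frac{R}{Wc_j}\,\mathbb E[(1+N)^6;N\ge1]\le P.$$
By (17), Hölder's inequality with exponents $3/2$ and $3$, and Jensen's inequality,
$$\mathbb E\psi(C+j)\le\psi(j)+P\,\mathbb E[\Lambda\psi(C)]\le P.$$
Cauchy–Schwarz gives $Z_h^2\le N\sum_j(h_j/\theta_j)^2X_j$. Using the Poisson identity $\mathbb E[X_jf(X)]=\alpha\theta_j\mathbb Ef(X+1_j)$, we obtain
$$\mathbb E[\psi(C)^{1/2}Z_h^2]\le\alpha\sum_j\frac{h_j^2}{\theta_j}\,\mathbb E\big[\psi(C+j)^{1/2}(N+1)\big]\le P\alpha W\|h\|_2^2.$$

On $[W]$, $h$ is the convolution of $e^\alpha\tilde b$ with the restriction of $h*c$ to $[W]$. Also $\|e^\alpha\tilde b\|_1\le e^{2\alpha}$. Young's inequality and (16) therefore give, for $h\in H$,
$$J(h)\ge\frac{\alpha W}R\sum_{x=1}^W(h*c)_x^2\ge\frac{\alpha W}P\|h\|_2^2.$$
By Lemma 1, $|\partial^3\log I_k|\le P$. We also have $|\partial^3\log\Phi_k|\le P$, since this derivative is $\alpha$ plus the third central moment of $N$ given $C=k$.

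Thus $\varphi=\log(I_k/\Phi_k)$, viewed as a function of $\log\alpha\in(-\infty,\log T]$, satisfies $|\varphi|\le P/W$ and $|\partial^3\varphi|\le P$. We interpolate as in Landau's inequality. Taylor's theorem, with backward steps $W^{-1/3}$ and $2W^{-1/3}$, gives
$$|\partial\varphi|\le PW^{-2/3},\qquad|\partial^2\varphi|\le PW^{-1/3}. \tag{18}$$

*Step 4: a single critical point in $(0,T]$.* We have $\theta_k^{*n}\le R\theta_k$ for all $n\ge1$. So, for $\alpha\le1$,
$$\mathbb E[N-1\mid C=k]\le R\sum_{n\ge2}\frac{(n-1)\alpha^{n-1}}{n!}\le R\alpha.$$
By (14), $\partial\log\Phi_k\le-1/2$ on $(0,1/(4R)]$, $\partial^2\log\Phi_k\ge1/(4R)$ on $[1/(4R),T]$, and $\partial\log\Phi_k\ge1$ at $\alpha=2$.

By (18), $\partial\log I_k$ is therefore negative on the first interval, strictly increasing on the second, and positive at 2. It has exactly one zero in $(0,T]$. This zero is $\alpha_k^*$, and it is the unique minimizer on $(0,T]$. At this point $|\partial\log\Phi_k|\le PW^{-2/3}$, and the lower bound on $\partial^2\log\Phi_k$ gives (ii).

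*Step 5: heavy loads.* We first bound $\sigma^2$ by counting triples in $G$. At least $\binom W3-7W^2$ of them have no subsum equal to $k$, and these have $Y=0$. The following triples have $Y=1$.

- If $k>W/2$, the $\binom{k-1}2$ triples with sum $k$.
- If $k\le W/2$, the triples $(k,i,j)$ with $i+j\le W-k$ and $k\notin\{i,j,i+j\}$. There are at least $\binom{W-k}2-3W$ of these.

For large $W$, each of the values 0 and 1 is therefore taken on at least $W^2/10$ triples. Hence
$$\sigma^2\ge\frac{W^2}{20(RW)^3}\ge\frac{\theta_k}{20R^4}.$$

For $\alpha\ge T$ we have $\alpha I_k(\alpha)\ge TI_k(T)\ge T\Phi_k(T)/2\ge\theta_kR^{21}/2$. Multiplying by the bound $I_k(\alpha)/\alpha\ge\sigma^2/6$ of Theorem 3(i),
$$I_k(\alpha)^2\ge\theta_k^2R^{17}/240>(10R\theta_k)^2.$$
On the other hand, $I_k(\alpha_k^*)\le I_k(1)\le2\Phi_k(1)\le2e(e-1)R\theta_k<10R\theta_k$. This proves (i). ∎

Some relation between $R$ and $W$ is necessary. Theorem 5 with $\eta=10^{-6}$ gives a counterexample with $R\le10^6W$.

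### B. Efficiency

For $k=1$ we have $\Phi_1=\theta_1e^\alpha/\alpha$ and $a_1=1$. As $W\to\infty$ with $R$ fixed, Theorem 8 gives
$$\alpha_1^*\to1,\qquad\frac{v}{\alpha_1^*I_1(\alpha_1^*)}\to\frac1e,\qquad\frac{I_1(\alpha_1^*)}{I_1(2\alpha_1^*)}\to\frac2e.$$
The second quantity is the efficiency of OFSS relative to its FS stage. The third is the efficiency retained when the load is set twice too high. The values observed numerically in [1, Section V-C] were about $1/3$ and $3/4$.

Table I compares the solution of (15) with the loads computed in [1, Fig. 1]. It is an illustration only, since we do not claim that $W=100$ meets the hypothesis of Theorem 8.

**TABLE I.** Optimal loads for uniform $\theta$ with $W=100$.

| $k$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $a_k$ from (15) | 1 | 0.995 | 0.958 | 0.692 |
| $\alpha_k^*$ from [1] | 0.9999 | 0.9946 | 0.9552 | 0.6983 |

## VI. CONCLUSIONS

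We expressed the CRLB of the counter sketch, in the Poisson model, as a minimum of power series in the load. For $W\ge4$ this gave an explicit overload threshold, the exact growth constant, and a finite search that approximates the global minimum to any prescribed factor.

The first local minimum need not be global. For fixed $W\ge4$, the worst-case cost of stopping there is of order $1/\theta_{\min}$. When $W$ is large compared with a fixed power of the dynamic range of $\theta$, the first minimum is global and is located asymptotically by (15).

We have not optimized $B_W$ or $\gamma$. Our counterexample is not monotone, and Theorem 8 does not cover steep power laws. Whether the conjecture holds for all non-increasing $\theta$ remains open.

## APPENDIX

### A. Proof of Lemma 1

Let $z_x=e^\alpha\mathbb E[Z_h;C=x]$, so that $J(h)=e^{-\alpha}\sum_xz_x^2/b_x$. Both $z_x$ and $b_x$ are polynomials in $\alpha$, and applying $\partial$ to either inserts a factor $N$ into its defining expectation. Hence $\partial^r(z_x^2/b_x)$ is $b_x$ times a fixed linear combination of products
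$$\mathbb E[N^iZ_h\mid C=x]\ \mathbb E[N^jZ_h\mid C=x]\ \prod_t\mathbb E[N^{l_t}\mid C=x],\qquad i+j+\sum_tl_t=r.$$
For $0\le r\le3$, the Cauchy–Schwarz and Jensen inequalities bound each product in absolute value by $\psi(x)^{1/2}\mathbb E[Z_h^2\mid C=x]$. Since $N\le C$ and $|Z_h|\le Z_{|h|}$, each is also bounded by $(1+x)^3s_{|h|}(x)^2$.

Now $s_{|h|}(x)\le x\max_j|h_j|/\theta_j$, and $b_x$ is non-decreasing in each $\alpha\theta_j$. So the series and its first three derivatives converge locally uniformly. This proves the regularity statements, and Leibniz's rule gives the bound on $\partial^rJ(h)$.

In a basis of $H$, write $I_k=\ell^T\mathbf J^{-1}\ell$, where $\mathbf J$ is the matrix of $J$ and $\ell$ represents $h\mapsto h_k$. The last hypothesis of the lemma says that $\mathbf M_r=\mathbf J^{-1/2}(\partial^r\mathbf J)\mathbf J^{-1/2}$ has norm at most $M$. For $r\le3$, the matrix $\mathbf J^{1/2}(\partial^r\mathbf J^{-1})\mathbf J^{1/2}$ is a fixed polynomial of degree at most 3 in $\mathbf M_1,\mathbf M_2,\mathbf M_3$. Thus $|\partial^rI_k|\le\kappa M^rI_k$, and the bound on $\partial^r\log I_k$ follows. ∎

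### B. Recovering an Estimator from a Sequence

Let $F_\alpha(u)<\infty$. By Section II-C there is a square-integrable $f(X)$ whose kernels are $\Delta_{j_1}\cdots\Delta_{j_n}u(0)$, $n\ge0$. We must show that $f(X)$ depends only on $C$.

For $y\in\mathbb N_0^W$ put $\omega(y)=\sum_jjy_j$. Expanding the shift by $y$ as $\prod_j(1+D_j)^{y_j}$ gives
$$\mathbb Ef(X+y)=\prod_j(1+\Delta_j)^{y_j}u(0)=u(\omega(y)).$$
Suppose $\omega(y)=\omega(y')$, and put $\bar f=f(\cdot+y)-f(\cdot+y')$. Then $\mathbb E\bar f(X+y'')=0$ for every $y''\in\mathbb N_0^W$.

Square integrability bounds $|f(x)|$ by a constant times $\prod_j\big(x_j!/(\alpha\theta_j)^{x_j}\big)^{1/2}$. Therefore the function
$$\lambda\longmapsto\sum_{x\in\mathbb N_0^W}\bar f(x)\prod_je^{-\lambda_j}\frac{\lambda_j^{x_j}}{x_j!}$$
is entire on $\mathbb C^W$. Its partial derivatives at $\lambda=\alpha\theta$ are the numbers $\mathbb ED_{j_1}\cdots D_{j_n}\bar f(X)$, which all vanish. So it is identically zero, and evaluating it at $\lambda=0$ gives $f(y)=f(y')$.

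Hence $f(X)=g(C)$ for some $g$, and $\mathbb Eg(C+x)=u(x)$ for all $x\ge0$. ∎
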